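# Exact Average-Case Regret for Multi-Armed Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits with cost subsidy (MAB-CS), the learner seeks the cheapest arm whose mean reward is at least a fraction $1-\alpha$ of the unknown best mean. Juneja, Joe-Wong and Yağan proved logarithmic lower bounds for each fixed instance and gave an algorithm, COF, with logarithmic regret. We determine how far this performance can be improved on average over instances. With three or more Gaussian arms, and means drawn from any positive continuous density on $[0,1]^K$, COF has average regret $\Omega(\sqrt{T\log T})$. The optimum has order $T^{1/3}\log^{2/3}T$, and we find its leading constant. We also find the least average quality regret, with its constant, under every cost regret budget $T^b$, $0<b<1$. It drops from polynomial to order $\log^2T$ at $b=1/2$. The lower bounds hold for all policies, and the matching algorithm does not know the density.

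## 1 Introduction

A service that routes requests among providers often wants the cheapest provider whose quality is close to the best. Prices are posted, while quality has to be learned from use.

**Cost-subsidy framework:** Sinha et al. [3] modeled this task as MAB-CS. Arm $k$ has a known cost $c_k$ and an unknown mean $\mu_k$. It is *feasible* if $\mu_k\ge(1-\alpha)\max_i\mu_i$, and the optimal arm $a^*$ is the cheapest feasible one. Cost regret counts spending above $c_{a^*}$. Quality regret counts shortfalls below the feasibility threshold.

**Gaps and challenges in prior work:** The worst-case regret is $T^{2/3}$ up to logarithmic factors [3]. For a fixed instance, Juneja et al. [1, 2] proved upper and lower bounds of order $\log T$. Their cost regret bounds contain terms $\log T/u^2$, where $u$ is the distance from an arm's mean to the threshold. Such terms are not integrable in $u$, so instances with small $u$ dominate any smooth average.

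The existing lower bounds do not say how much of this loss is necessary, since they fix $u$ before letting $T$ grow. They are also stated for consistent policies, all of which turn out to have almost linear average regret.

**Our contributions** are arranged as follows. Section 2 gives a lower bound on any weighted sum of the two average regrets. Section 3 presents the Screen–Probe–Certify (SPC) algorithm, which matches this bound with the same constant. It also derives the cost–quality frontier and shows that COF is worse by a polynomial factor. Section 4 evaluates the constants for uniform means. Sections 5 and 6 discuss related work and open questions. Complete proofs are in the appendices.

## 2 Theoretical Framework and Lower Bounds

**Cost and quality regret:** Fix $K\ge2$, $\alpha\in(0,1)$ and costs $0\le c_1<\dots<c_K\le1$. Put $s=1-\alpha$ and $\Delta_{i,k}=s\mu_i-\mu_k$. As in the lower bounds of [1], arm $k$ has $\mathcal N(\mu_k,1)$ rewards. We take $\mu\in[0,1]^K$ and write $i^*$ for a best arm. If $n_k$ counts the samples of arm $k$ up to the known horizon $T$, the two regrets are

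$$C(\mu)=\sum_k(c_k-c_{a^*})^+\,\mathbb E_\mu n_k,\qquad Q(\mu)=\sum_k\Delta_{i^*,k}^+\,\mathbb E_\mu n_k .$$

Let $R=Q+\lambda C$. The choice $\lambda=1$ gives the summed regret used in the experiments of [1]. We allow any sequence of weights with

$$T^{-1+\xi}\le\lambda\le T^{1-\xi}$$

for a fixed $\xi\in(0,1]$.

Let $p$ be a continuous probability density on $[0,1]^K$. A bar denotes averaging over $p$, so $\bar R=\int R(\mu)p(\mu)\,d\mu$ is the Bayes regret. All limits are as $T\to\infty$.

**Lower bounds for average regret:** The answer depends only on the values of $p$ where the optimal arm changes.

**Definition 2.1 (Faces).** For $\ell<j\le i$, the face $F=F_{\ell ji}$ consists of all $z\in(0,1)^K$ with

$$z_\ell=sz_i,\qquad z_j>sz_i,\qquad z_k<z_i\ \ (k\ne i),\qquad z_k<sz_i\ \ (k<j,\ k\ne\ell).$$

On this face $i$ is the best arm, $\ell$ is optimal and exactly at the threshold, and $j$ is the next cheapest feasible arm. Let $dz$ be Lebesgue measure in the coordinates other than $\ell$. Define

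$$\rho_F=\int_Fp\,dz,\qquad w_F=c_i-c_j,\qquad g(w)=\tfrac32(2s^2w)^{2/3},$$

$$\Lambda=\sum_F\rho_F,\qquad \Gamma=\sum_F\rho_F\,g(w_F).$$

Both constants are positive if $K\ge3$ and $p>0$. They multiply the scales $U$ and $W$ below:

$$N=(\lambda^2T)^{1/3},\qquad U=\log^2(\lambda T),\qquad W=N\big((\log N)^+\big)^{2/3},\qquad V=U+W .$$

**Theorem 2.2 (Lower bound for all policies).** Every sequence of policies, even one that knows $p$, satisfies

$$\bar R\ \ge\ \Lambda U+\Gamma W-o(V).$$

**Proof sketch for Theorem 2.2:** Near a face, suppose arm $\ell$ misses the threshold by $u$. Keeping it gives quality regret $Tu$. Rejecting it at confidence $e^{-t}$ takes about $2s^2t/u^2$ samples of arm $i$, each with weighted regret $\lambda w_F$.

A policy with small average cost regret must rarely reject $\ell$ on the feasible side of the face. At the relevant scale of $u$, this forces $t\approx\log N$. Integrating the smaller of the two losses over $u$ gives $g(w_F)W$. The samples needed from arm $\ell$ itself give $U$, from a disjoint range of $u$.

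Following [1], call a policy *consistent* if $\mathbb E_\mu n_k=o(T^a)$ for every $\mu$, every $k\ne a^*$ and every $a>0$.

**Theorem 2.3 (Consistent policies).** If $\Lambda>0$, every consistent policy has $\bar Q\ge T^{1-o(1)}$.

This theorem uses consistency at instances lying exactly on a face. The fixed-instance arguments of [1] do not need it there.

**Takeaways from lower bounds:** The three sample bounds of [1] fare differently under averaging.

- The cheap-arm bound becomes $\Lambda U$.
- The joint bound, in the single-arm case first proved in [2], becomes $\Gamma W$. At $\lambda=1$ its factor $\log T$ shrinks to $\frac13\log T$.
- The expensive-arm bound, which is the price of confirming that $a^*$ is feasible, contributes nothing at leading order.

The last point holds because Theorem 2.2 is tight, as we show next.

## 3 Screen–Probe–Certify

SPC takes $T$, $\lambda$ and an accuracy parameter $\eta\in(0,\xi/4]$. It first reduces the problem to one comparison. It then buys a high-confidence test only when a cheap probe predicts a worthwhile rejection. To *commit* to an arm means to play it for all remaining steps. The algorithm halts whenever the horizon is reached.

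**Algorithm 1 (SPC).**

1. **Screen.** Start with all arms active. For $n=1,2,\dots$, put $\beta_n=\sqrt{6\log T/n}$ and do the following.
   - Sample each active arm once and form $\hat\Delta_{i,k}=s\hat\mu_i-\hat\mu_k$.
   - Remove every $k$ with $\hat\Delta_{i,k}>2\beta_n$ for some active $i\ne k$. If no arm remains, commit to arm 1.
   - Call an ordered pair $(i,k)$ of distinct remaining arms *open* if $\hat\Delta_{i,k}\ge-2\beta_n$. End the screen when at most one pair is open.
2. Let $\ell$ be the cheapest active arm. If no pair $(i,\ell)$ is open, commit to $\ell$. Otherwise fix that $i$, and let $j$ be the second cheapest active arm.
3. For $r=J,J-1,\dots,0$:
   - **Probe.** Draw $X_r=\mathrm{Est}(x_r,\eta^2x_r)$. If $X_r<-h_rx_r$, commit to $\ell$.
   - **Certify.** If $X_r>x_r$, draw $Y_r=\mathrm{Est}(x_r,x_r/\sqrt{2L_r})$. If also $Y_r>x_r$, commit to $j$.
4. Commit to the default arm.

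**Confidence scheme:** Put $\tilde w=c_i-c_j+\eta$ and choose parameters from this table.

| Case | $L$ | $\epsilon$ | $H$ | Default arm |
|---|---|---|---|---|
| I: $\lambda^2T\ge\log T$ | $\log N$ | $(2s^2\tilde w\lambda L/T)^{1/3}$ | $1$ | $\ell$ |
| II: $\lambda^2T<\log T$ | $\log\log T$ | $\sqrt{\log T}/(\lambda T)$ | $\log T$ | $j$ |

We take $T$ large enough that $\epsilon<1<L$. Set

$$x_r=\epsilon e^{\eta r},\qquad h_r=\sqrt{H+r},\qquad \kappa=\frac{\log(\lambda T)}{\log(1/\epsilon)},\qquad L_r=L+(1+\eta)\kappa\eta r,$$

and let $J$ be the least $r$ with $x_r\ge1$.

**Cost-biased sampling:** Let $A(x)=\sqrt x+s\sqrt{\lambda\tilde w}$. The routine $\mathrm{Est}(x,\sigma)$ takes

$$m_\ell=\left\lceil\frac{A(x)}{\sigma^2\sqrt x}\right\rceil,\qquad m_i=\left\lceil\frac{sA(x)}{\sigma^2\sqrt{\lambda\tilde w}}\right\rceil$$

fresh samples of arms $\ell$ and $i$, and returns $s\hat\mu_i-\hat\mu_\ell$ computed from them. The output is Gaussian with mean $\Delta_{i,\ell}$ and variance $1/m_\ell+s^2/m_i\le\sigma^2$. This is the classical Neyman allocation for sample prices $x$ and $\lambda\tilde w$.

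**Expected regret:**

**Theorem 3.1 (Upper bound).** There is a constant $A_0$, independent of $\eta$, such that SPC satisfies

$$\bar R\le\Lambda U+\Gamma W+\big(A_0\eta^{2/3}+o(1)\big)V .$$

For fixed $\eta$, it also satisfies $R(\mu)=O((1+\lambda)\log T)$ at every $\mu$ with $\Delta_{i,k}\ne0$ for all $i\ne k$.

There is a sequence $\eta_T\to0$, independent of $p$, with which SPC has $\bar R=\Lambda U+\Gamma W+o(V)$.

**Comparison with lower bounds:** Theorems 2.2 and 3.1 determine the optimal summed regret and the trade-off between the two regrets.

**Corollary 3.2 (Optimal regret and frontier).** Suppose $\Gamma>0$. Then

$$\inf_\pi(\bar Q+\bar C)\sim3^{-2/3}\,\Gamma\,T^{1/3}\log^{2/3}T .$$

Moreover,

$$\inf\{\bar Q:\bar C\le T^b\}\sim
\begin{cases}
\frac4{27}\Gamma^3(1-2b)^2\,T^{1-2b}\log^2T,&0<b<\frac12,\\[1mm]
\Lambda(1-b)^2\log^2T,&\frac12\le b<1.
\end{cases}$$

**Bounds compared to prior work:** The confidence radii of COF are calibrated to variance proxy $v=1/4$. The next theorem allows any fixed $v>0$, including the value $v=1$ that suits our rewards.

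**Theorem 3.3 (Average regret of COF).** If $\Lambda>0$, then COF with its prescribed tolerance $\delta=T^{-2}$ has $\bar C=\Omega(\sqrt{T\log T})$.

COF therefore exceeds the optimal summed regret by a factor $\Omega((T/\log T)^{1/6})$. It keeps sampling the best arm until the candidate has been shown feasible or infeasible. With $\lambda=1$, SPC accepts the candidate once the possible shortfall is too small to be worth proving.

## 4 Example: Uniform Means

Let $p\equiv1$, and fix $z_i=m$ on the face $F_{\ell ji}$. Each of the $j-2$ arms $k<j$, $k\ne\ell$, ranges over an interval of length $sm$. If $j<i$, arm $j$ ranges over an interval of length $\alpha m$. Each other free coordinate ranges over $(0,m)$.

Integrating over $m$ gives $\rho_F=s^{j-2}/(K-1)$ if $j=i$, and $\alpha$ times this value if $j<i$. Hence

$$\Lambda=\frac1{K-1}\sum_{j=2}^K(j-1)s^{j-2}\big(1+\alpha(K-j)\big),\qquad
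\Gamma=\frac\alpha{K-1}\sum_{2\le j<i\le K}(j-1)s^{j-2}g(c_i-c_j).$$

For three arms, the optimal summed regret is asymptotic to

$$\frac{3\alpha}4\left(\frac23(1-\alpha)^2(c_3-c_2)\right)^{2/3}T^{1/3}\log^{2/3}T .$$

This leading term comes entirely from instances on which arm 2 is optimal and arm 3 is needed to disqualify arm 1.

## 5 Related Work

**Cost-subsidy bandits:** The model and its worst-case bounds are due to [3]. Instance-dependent bounds were developed in [2] and [1]. The two perturbations in our lower bound, which move either the cheap arm or the best arm, come from those papers. None of the three studies Bayes regret.

**Bayes regret:** Lai [5] found the exact $\log^2T$ Bayes regret of ordinary bandits as an integral over ties between arms; see also [6, 7]. Komiyama et al. [8] use a similar localization for simple regret. We follow this approach, including the use of a Bayes regret bound in place of consistency. Our term $\Lambda U$ is the analogue of Lai's result.

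**Sequential testing:** The exponent $1/3$ already appears in Chernoff's problem of testing the sign of a normal mean, where both errors have loss proportional to the mean [9]. In MAB-CS, rejecting a barely feasible arm has a loss that does not vanish with the gap. This asymmetry produces the factor $\log^{2/3}T$ and the explicit constant. Abandoning near-ties is also important in Bayesian best-arm identification [10, 11]. Following a cheap guess with a separate verification is an idea used by Karnin [12].

## 6 Conclusions and Future Work

We determined the optimal average regret of MAB-CS and its cost–quality frontier to first order. The optimum is polynomially smaller than the average regret of COF. It can be approached within any factor above one while keeping logarithmic regret on almost every instance.

Our results are asymptotic, and they assume Gaussian rewards, distinct costs and fixed $K$. We have not run simulations and make no claim about moderate horizons. For $K=2$ we have $\Gamma=0$, so for the summed regret our results give only $o(T^{1/3}\log^{2/3}T)$. SPC never combines evidence from several arms, and it would be interesting to know whether this feature of COF becomes necessary when $K$ grows with $T$.

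## Appendix A: Mathematical Preliminaries

**Lemma A.1 (Change of measure [4]).** For any policy, any instances $\mu,\mu'$, and any $Z\in[0,1]$ determined by the history,

$$\sum_k\frac{(\mu_k-\mu'_k)^2}2\,\mathbb E_\mu n_k\ge\mathrm{kl}(\mathbb E_\mu Z,\mathbb E_{\mu'}Z).$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy. It satisfies $\mathrm{kl}(q,q')\ge q\log(1/q')-\log2$ and $\mathrm{kl}(q,q')\ge2(q-q')^2$.

We also use two standard Gaussian bounds. A Gaussian with variance at most $\sigma^2$ exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/(2\sigma^2)}$. Partial sums $S_n$ of independent standard Gaussians satisfy $\Pr(\max_{n\le m}|S_n|\ge t)\le2e^{-t^2/(2m)}$.

## Appendix B: Lower Bound Proofs

### B.1 Perturbing a face

Fix $\eta\in(0,1/2)$, and let $\gamma=\min_k(c_{k+1}-c_k)$. For each face $F=F_{\ell ji}$, choose a compact set $S_F\subset F\cap\{p>0\}$ with $\int_{S_F}p\,dz\ge(1-\eta)\rho_F$. With $\mathbf e_k$ denoting a coordinate vector, put

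$$z^\ell(u)=z-u\mathbf e_\ell,\qquad z^i(u)=z+(u/s)\mathbf e_i .$$

Both instances have $\Delta_{i,\ell}=u$. For $m\in\{\ell,i\}$, the map $(z,u)\mapsto z^m(u)$ is injective and carries $dz\,du$ to Lebesgue measure.

The sets $S_F$ are compact and disjoint. So there are $u_0,p_0\in(0,1)$ such that, for $z\in S_F$ and $|u|\le u_0$:

- $z^m(u)$ lies in the cube, and $p(z^m(u))\ge(1-\eta)p(z)\ge p_0$;
- arm $i$ is best, arm $j$ is feasible, and every $k<j$ other than $\ell$ has $\Delta_{i,k}\ge u_0$;
- perturbations of different faces never coincide.

Thus $a^*=j$ for $u>0$ and $a^*=\ell$ for $u\le0$. Define

$$Z=\frac1T\sum_{k>\ell}n_k,\qquad\psi_m(z,u)=\mathbb E_{z^m(-\eta u)}Z .$$

The cost regret at $z^m(-\eta u)$ is at least $\gamma T\psi_m(z,u)$. Therefore

$$\int_{S_F}\int_0^{u_0}\psi_m\,du\,dz\le\frac{\bar R}{\eta p_0\gamma\,\lambda T}.\tag{1}$$

**Lemma B.1.** Let $z\in S_F$, $0<u\le u_0$ and $t\ge0$. If $\psi_i(z,u)\le e^{-t}$, then

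$$R(z^i(u))\ge\min\left\{Tu,\ \frac{2s^2\lambda w_F\,t}{(1+\eta)^2u^2}\right\}-\frac{2\lambda}{u^2}.\tag{2}$$

If $\psi_\ell(z,u)\le e^{-t}$, then

$$R(z^\ell(u))\ge\min\left\{\eta Tu,\ \frac{2((1-\eta)t-\log2)}{(1+\eta)^2u}\right\}.\tag{3}$$

*Proof.* Let $q=\mathbb E_{z^m(u)}Z$. Every arm $k\le\ell$ has quality gap at least $u$, so $Q\ge(1-q)Tu$. Apply Lemma A.1 to $z^m(u)$ and $z^m(-\eta u)$, which differ only in arm $m$.

For $m=i$ this gives

$$\mathbb En_i\ge\frac{2s^2(qt-\log2)}{(1+\eta)^2u^2}.$$

Insert it into $R\ge(1-q)Tu+\lambda w_F\mathbb En_i$. A convex combination is at least the smaller of its two terms, which gives (2).

For $m=\ell$ it gives $\mathbb En_\ell\ge2(qt-\log2)/((1+\eta)^2u^2)$. If $q\le1-\eta$, then $Q\ge\eta Tu$. Otherwise $Q\ge u\,\mathbb En_\ell$ gives (3). ∎

### B.2 Proof of Theorem 2.2

Suppose the theorem fails. Pass to a subsequence on which $\bar R\le\Lambda U+\Gamma W-\theta V$ for some $\theta>0$, and on which $U/V$ converges. Then $\bar R=O(V)$.

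Call $U$ or $W$ *significant* if its ratio to $V$ has a positive limit. A term that is not significant is $o(V)$ and needs no lower bound. Implied constants below may depend on $\eta$.

**The term $W$.** Suppose $W$ is significant, so that $V=O(W)$ and $N\to\infty$. Put $\epsilon_0=(\lambda\log N/T)^{1/3}$, which tends to zero. Then

$$T\epsilon_0^2=\frac{\lambda\log N}{\epsilon_0}=W,\qquad\lambda T\epsilon_0=N^2\log^{1/3}N .$$

Consider the instances $z^i(u)$ with $z\in S_F$ and $\eta\epsilon_0\le u\le\epsilon_0/\eta$. By (1) and Markov's inequality, the set where $\psi_i>N^{-(1-\eta)}$ has measure

$$O\big(WN^{1-\eta}/(\lambda T)\big)=O\big(\epsilon_0N^{-\eta}\log^{1/3}N\big)=o(\epsilon_0).$$

Outside this set, apply (2) with $t=(1-\eta)\log N$. The minimum in (2) is $O(T\epsilon_0)$, so omitting the exceptional set loses $o(W)$. The subtracted term integrates to $O(\lambda/\epsilon_0)=o(W)$. Substituting $u=\epsilon_0y$, these instances contribute at least

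$$(1-\eta)^2\rho_FW\int_\eta^{1/\eta}\min\left\{y,\ \frac{(1-\eta)\,2s^2w_F}{(1+\eta)^2y^2}\right\}dy-o(W)\tag{4}$$

to $\bar R$. As $\eta\to0$, the integral tends to $\int_0^\infty\min\{y,2s^2w_F/y^2\}\,dy=g(w_F)$.

**The term $U$.** Suppose $U$ is significant, so that $V=O(U)$ and $N=O(\log^2T)$. Write $D=\lambda T\ge T^\xi$. Consider the instances $z^\ell(u)$ with $z\in S_F$ and $D^{-1+\eta}\le u\le u_0$. By (1),

$$\iint\mathbf 1\left\{\psi_\ell>\frac U{Du}\right\}\frac{du\,dz}u\le\frac DU\iint\psi_\ell\,du\,dz=O(1).$$

Outside this exceptional set, apply (3) with $t=\log(Du/U)$. Since $Tu^2\ge D^{2\eta}/N^3$ grows faster than $\log T$, the second term of the minimum is eventually the smaller. Thus

$$R(z^\ell(u))\ge\frac{2(1-\eta)\log(Du)-O(\log\log T)}{(1+\eta)^2u}.$$

Omitting the exceptional set loses $O(\log T)$. An antiderivative of $2\log(Du)/u$ is $\log^2(Du)$. These instances therefore contribute at least

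$$\frac{(1-\eta)^3(1-\eta^2)}{(1+\eta)^2}\,\rho_FU-o(U).\tag{5}$$

**Adding the terms.** If both terms are significant, then $\epsilon_0/\eta=O(\log^5T/D)$, which is eventually less than $D^{-1+\eta}$. The two sets of instances then have different values of $\Delta_{i,\ell}$, so they are disjoint. Sum (4) and (5), for the significant terms, over all faces. For small enough $\eta$ this contradicts the choice of $\theta$. ∎

### B.3 Proof of Theorem 2.3

Take a face with $\rho_F>0$, and fix $a>0$ and $z\in S_F$. Arm $\ell$ is optimal at $z$, so consistency gives $\mathbb E_zZ\to0$ and $T^{-2a}\mathbb E_zn_i\to0$.

By Lemma A.1, $\mathbb E_{z^i(u)}Z\to0$ uniformly over $0<u\le T^{-a}$. Hence eventually $Q(z^i(u))\ge Tu/2$ on this interval. Integrating over $u$ and applying Fatou's lemma in $z$ gives $\liminf\bar Q/T^{1-2a}>0$. Since $a$ is arbitrary, the claim follows. ∎

### B.4 Proof of Theorem 3.3

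We recall the rules of COF [1]. It samples every arm once and then considers candidates $k$ in cost order. Its bounds $\mathrm{UCB}$ and $\mathrm{LCB}$ have radius $\beta(n)=\sqrt{2v\log(1/\delta)/n}$. The *gating arms* are those $m>k$ with $s\,\mathrm{UCB}_m\ge\mathrm{LCB}_k$.

The candidate is accepted if there are no gating arms. Otherwise it is rejected if

$$\sum_m\frac{n_m}{2v}\big((\hat\mu_m-\mathrm{UCB}_k/s)^+\big)^2\ge\log(1/\delta).\tag{6}$$

If neither occurs and some gating arm has more samples than the candidate, COF samples the candidate alone. In the remaining case it samples the candidate and every gating arm whose UCB exceeds all gating LCBs.

Let $\mathcal E$ be the event that, for every arm and every $n\le T$, the mean of its first $n$ samples is within $\beta(n)/(2K)$ of the true mean. The maximal inequality on dyadic blocks gives

$$\Pr(\mathcal E^c)\le2K(1+\log_2T)\,T^{-v/(4K^2)}\to0 .$$

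Take a face with $\rho_F>0$ and an instance $z^\ell(-u)$ with $z\in S_F$ and $0\le u\le\beta(T)/2$. On $\mathcal E$ the following hold.

- Every candidate $k\le\ell$ has $\mathrm{LCB}_k\le\mu_k-\frac34\beta(T)\le s\,\mathrm{UCB}_i$. So $i$ is a gating arm, and $k$ is not accepted.
- We have $\mathrm{UCB}_\ell/s\ge\mu_i$. For $k=\ell$, each summand of (6) is then at most $\log(1/\delta)/(4K^2)$, so $\ell$ is not rejected.
- $\mathrm{UCB}_i$ exceeds every LCB, so every joint sampling step includes arm $i$.

By induction, $n_i$ is the largest sample count after each completed iteration. Hence $n_i\ge T/K-1$ at the horizon, and the cost regret is $\Omega(T)$. These instances have probability $\Omega(\sqrt{\log T/T})$ under $p$. ∎

## Appendix C: Analysis for SPC

We let the screen and Step 3 draw from independent reward sequences. Stopping at the horizon only removes nonnegative regret, so we may analyze Step 3 as if it ran to completion.

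We will use

$$\log T+\lambda\log^2T=o(V).\tag{7}$$

For $\lambda\le T^{-1/4}$ this follows from $U\ge\xi^2\log^2T$. For larger $\lambda$ we also have $W\ge N$ eventually, and $\lambda/N\le T^{-\xi/3}$.

### C.1 Bound the regret of the screen

Let $\mathcal E$ now be the event that all screening means based on $n\le T$ samples are within $\beta_n$ of the true means. Then $\Pr(\mathcal E^c)\le2K/T^2$, so $\mathcal E^c$ contributes $O(1)$ to $R$.

Let $d(\mu)$ be the second smallest of the numbers $|\Delta_{i,k}|$, $i\ne k$.

**Lemma C.1.** On $\mathcal E$, the weighted regret of the screen is

$$O\big(\log T/d+\lambda\min\{T,\log T/d^2\}\big),$$

and this bound has average $o(V)$. Also on $\mathcal E$, a commitment in Step 2 is to $a^*$. If Step 3 is entered, then $i$ and $j$ are feasible, and either

- $\Delta_{i,\ell}\le0$ and $a^*=\ell$, or
- $\Delta_{i,\ell}>0$, $a^*=j$ and $i^*=i$.

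*Proof.* On $\mathcal E$ we have $|\hat\Delta_{i,k}-\Delta_{i,k}|<2\beta_n$. Only infeasible arms are removed, so $i^*$ and $a^*$ stay active. Every pair of remaining arms that is not open has $\Delta_{i,k}<0$. Thus an active arm is feasible unless it is the second member of an open pair with positive gap. Since at most one pair is open at the end, the claims about Steps 2 and 3 follow.

A pair with $|\Delta_{i,k}|\ge4\beta_n$ is not open after round $n$. So the screen lasts at most $\lceil96\log T/d^2\rceil$ rounds. Likewise, an arm with quality gap $u>0$ is removed by round $\lceil96\log T/u^2\rceil$. Its quality regret is $O(u\log T/\max\{u,d\}^2)=O(\log T/d)$. This proves the regret bound.

Since $0<s<1$, the linear forms $\Delta_{i,k}$, $i\ne k$, are pairwise linearly independent. The set $\{d\le x\}$ therefore has volume $O(x^2)$. The bound averages to $O(\log T+\lambda\log^2T)$, and (7) applies. ∎

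### C.2 Bound the regret of probes and certificates

Fix $(\ell,j,i)$. The law of Steps 3 and 4 depends on $\mu$ only through $u=\Delta_{i,\ell}\in[-1,1]$. Let $M_\ell$ and $M_i$ be the total sample counts of the calls to Est. By Lemma C.1, on $\mathcal E$ the expected regret of these steps is at most

$$\phi(u)=\begin{cases}
\mathbb E[uM_\ell+\lambda\tilde wM_i]+Tu\Pr(\text{commit to }\ell),&u>0,\\
\lambda\,\mathbb EM_i+\lambda T\Pr(\text{commit to }j),&u\le0 .
\end{cases}$$

In this subsection, constants in $O(\cdot)$ do not depend on $\eta$ unless it appears as a subscript. The terms $o(\cdot)$ are for fixed $\eta$.

**Lemma C.2.** The following hold.

(a) $\int_0^1\phi\le U+g(\tilde w)W+(O(\eta)+o(1))V$.

(b) $\int_{-1}^0\phi\le(O(\eta)+o(1))V$.

(c) For fixed $u_0>0$, $\sup_{|u|\ge u_0}\phi(u)=O_{\eta,u_0}((1+\lambda)\log T)$.

*Proof.* For large $T$, both cases of the parameter table give

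$$\frac1{\lambda T}\le\epsilon\le T^{-\xi/4},\qquad1\le\kappa\le\frac8\xi,\qquad2L\ge\eta^{-4}.$$

Moreover $J=O_\eta(\log T)$, $L\to\infty$ and $L=o(\sqrt V)$.

Put $B=s^2\lambda\tilde w/\epsilon$. In Case I,

$$2BL=T\epsilon^2=\tfrac23g(\tilde w)W.\tag{8}$$

In Case II, $B=O(\sqrt{\log T})$.

**Prices.** Define the *price* of a call $\mathrm{Est}(x,\sigma)$ as

$$xm_\ell+\lambda\tilde wm_i\le A(x)^2(\sigma^{-2}+s^{-2}).$$

With $P_r=A(x_r)^2/x_r^2$, a probe has price $O_\eta(P_r)$ and a certificate has price at most $(2+o(1))L_rP_r$. For $u>0$, the loss from a call is at most $\max\{1,u/x_r\}$ times its price. For $u\le0$, it is at most $1/\eta$ times its price, because $\tilde w\ge\eta$.

We have $x_rP_r=1+2\sqrt B\,e^{-\eta r/2}+Be^{-\eta r}$. Hence

$$\sum_{r=0}^Jh_rx_rP_r=O_\eta\big(\log^{3/2}T+B\sqrt H\big)=o(V).\tag{9}$$

The three terms of $x_rP_r$, weighted by $2\eta L_r$, satisfy

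$$\sum_r2\eta L_r\le(1+\eta)\kappa\log^2(1/\epsilon)+O(L\log T)\le(1+\eta)U+o(V),$$

$$\sum_r4\eta L_r\sqrt B\,e^{-\eta r/2}=O_\eta(L\sqrt B)=o(V),$$

$$\sum_r2\eta L_rBe^{-\eta r}\le(1+\eta+o(1))\,2BL .$$

Using (8) in Case I and $BL=o(V)$ in Case II, we get

$$\Sigma:=\sum_{r=0}^J2\eta L_rx_rP_r\le(1+\eta)\big(U+\tfrac23g(\tilde w)W\big)+o(V).\tag{10}$$

**Reaching a round.** Regard all $X_r$ and $Y_r$ as drawn in advance. Both have standard deviation at most $\eta^2x_r$. Write $x'=x_{r+1}$. Round $r<J$ is reached only if round $r+1$ makes no commitment. Therefore

$$\Pr(\text{reach }r)\le\begin{cases}
2\exp\left(-\dfrac{(u-x')^2}{2\eta^4x'^2}\right),&u\ge x',\\[3mm]
\exp\left(-\dfrac{(|u|-h_{r+1}x')^2}{2\eta^4x'^2}\right),&u\le-h_{r+1}x'.
\end{cases}\tag{11}$$

For $r=J$ both ranges are empty. For $r=-1$, (11) bounds the probability of reaching Step 4.

**Sampling for probes.** By (11),

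$$\int_{-1}^1\max\{1,u/x_r\}\Pr(\text{reach }r)\,du=O(h_rx_r).$$

By (9), probes contribute $o(V)$ to both (a) and (b).

**Sampling for certificates.** Certificate $r$ is taken only if round $r$ is reached and $X_r>x_r$. We integrate the probability of this event against $\max\{1,u/x_r\}$ over three ranges.

- On $0<u<x_r$, the tail of $X_r$ gives $O(\eta^2x_r)$.
- On $x_r\le u\le x'$, the integral is at most $e^\eta(e^\eta-1)x_r$.
- On $u>x'$, (11) gives $O(\eta^2x_r)$.

The total is at most $(1+O(\eta))\eta x_r$. Certificates thus contribute at most $(1+O(\eta)+o(1))\Sigma$ to (a).

On the other side,

$$\int_{-1}^0\Pr(X_r>x_r)\,du=O\big(\eta^2x_re^{-1/(2\eta^4)}\big)=O(\eta^3x_r).$$

After the factor $1/\eta$, certificates contribute $O(\eta)\Sigma$ to (b).

**Wrong commitments when $u>0$.** Commitments to $\ell$ after a probe contribute at most

$$T\sum_r\int_0^\infty u\exp\left(-\frac{u^2+h_r^2x_r^2}{2\eta^4x_r^2}\right)du
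=T\sum_r\eta^4x_r^2e^{-(H+r)/(2\eta^4)}\le2\eta^4T\epsilon^2e^{-H}.$$

This is $O(\eta)W$ in Case I and at most $1$ in Case II.

The default is wrong here only in Case I. By (11) and (8), it contributes at most

$$\big(\tfrac12+O(\eta^2)\big)T\epsilon^2=\big(\tfrac13+O(\eta^2)\big)g(\tilde w)W .$$

Adding these terms to the sampling losses and using (10) proves (a).

**Wrong commitments when $u\le0$.** We have

$$\Pr(Y_r>x_r)\le\exp\big(-L_r(1+|u|/x_r)^2\big).\tag{12}$$

Its integral over $u\le0$ is at most $x_re^{-L_r}\le\epsilon e^{-L}e^{-\eta^2r}$, since $\kappa\ge1$. Wrong certificates therefore contribute $O_\eta(\lambda T\epsilon e^{-L})$. This is $O_\eta(NL^{1/3})=o(W)$ in Case I and $o(1)$ in Case II.

The default is wrong here only in Case II. By (11), it contributes $O(\lambda Th_0\epsilon)=O(\log T)$. This proves (b).

**Gaps bounded away from zero.** Let $|u|\ge u_0$. For the rest of the proof, constants may depend on $\eta$ and $u_0$. We have $L_r=O(\log T)$ and $P_r=O((1+\lambda)x_r^{-2})$. Since the $x_r$ form a geometric sequence, for fixed $a,c>0$,

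$$\sum_rx_r^{-a}e^{-c/x_r^2}=O(1).\tag{13}$$

By (11), Step 4 is reached with probability $\exp(-\Omega(\epsilon^{-2}))$, which is negligible.

Suppose $u\ge u_0$. Only $O(1)$ rounds have $x'>u_0/2$. Applying (11) and (13) to the others bounds the sampling loss by $O((1+\lambda)\log T)$. Probe $r$ commits wrongly with probability at most

$$\exp\left(-\frac{r+u_0^2/x_r^2}{2\eta^4}\right).$$

For large $T$, either $x_r\le1/\log T$, or $r\ge\xi\log T/(5\eta)\ge\frac45\log T$. In both cases this probability is at most $T^{-2}$, so wrong commitments contribute $o(1)$.

Suppose $u\le-u_0$. Rounds with $h_{J+1}x'>u_0/2$ have $\sum x_r^{-2}=O(h_{J+1}^2)=O(\log T)$, and (11) and (13) control the other rounds. So probes contribute $O((1+\lambda)\log T)$. Certificates contribute the same order, by (13) and $\Pr(X_r>x_r)\le e^{-u_0^2/x_r^2}$. Finally, (12) gives

$$\Pr(Y_r>x_r)\le(\epsilon/x_r)^\kappa e^{-u_0^2/x_r^2}=\frac{x_r^{-\kappa}e^{-u_0^2/x_r^2}}{\lambda T}.$$

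Since $\kappa$ is bounded, wrong certificates contribute $O(1)$ by (13). This proves (c). ∎

### C.3 Bound cost and quality regret

*Proof of Theorem 3.1.* Extend $p$ by zero outside the cube. For a face $F=F_{\ell ji}$, let $\phi_F$ be the corresponding function $\phi$, and put

$$f_F(u)=\int_Fp(z-u\mathbf e_\ell)\,dz .$$

Up to a null set, every instance with $a^*=j$ and $i^*=i$ has the form $z-u\mathbf e_\ell$ with $z\in F$ and $u>0$. Also, the density of $\Delta_{i,\ell}$ under $p$ is at most $\|p\|_\infty$. Summing over the triples that the screen can return, Lemma C.1 gives

$$\bar R\le o(V)+\sum_F\left(\int_0^1\phi_Ff_F+\|p\|_\infty\int_{-1}^0\phi_F\right).$$

We have $f_F\le\|p\|_\infty$, and $f_F(u)\to\rho_F$ as $u\downarrow0$ by dominated convergence. Split the first integral at $u_0$. The part above $u_0$ is $o(V)$ by Lemma C.2(c) and (7). Apply (a) to the part below $u_0$ and (b) to the second integral. Then let $u_0\downarrow0$. Since $g(w_F+\eta)\le g(w_F)+g(\eta)$, the first claim follows.

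The fixed-instance claim follows from Lemma C.1 and Lemma C.2(c), with $u_0=\min_{i\ne k}|\Delta_{i,k}|$.

For the last claim, choose an increasing sequence $T_m$ with the following property. For $T\ge T_m$ and $\eta=u_0=1/m$, the $o(V)$ terms in Lemma C.2 and the bound in its part (c) are all at most $V/m$. Use $\eta_T=1/m$ when $T_m\le T<T_{m+1}$. Lemma C.2 does not involve $p$, so neither does this choice. The argument above now gives $\bar R\le\Lambda U+\Gamma W+o(V)$, and Theorem 2.2 gives the reverse inequality. ∎

*Proof of Corollary 3.2.* The first claim is the case $\lambda=1$.

**Budgets with $b<1/2$.** Normalize the regrets as $q=\bar Q/(T^{1-2b}\log^2T)$ and $c=\bar C/T^b$. Put $G=\Gamma(1-2b)^{2/3}$. Theorem 2.2 with $\lambda=yT^{1-3b}\log^2T$ shows that, for each fixed $y>0$, all policies satisfy

$$q+yc\ge Gy^{2/3}-o(1).\tag{14}$$

If $c\le1$, taking $y=y^*:=(2G/3)^3$ gives $q\ge4G^3/27-o(1)$.

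Conversely, fix $y_1>y^*$ and take the policies of Theorem 3.1 that attain (14) at $y_1$. Any limit point $(q,c)$ defines a line that lies above the curve $Gy^{2/3}$ and touches it at $y_1$. It is therefore the tangent there, so

$$c=\tfrac23Gy_1^{-1/3}<1,\qquad q=\tfrac13Gy_1^{2/3}.$$

Letting $y_1\downarrow y^*$ gives $q\to4G^3/27$, as required.

**Budgets with $b\ge1/2$.** Theorem 2.2 with $\lambda=T^{-b}$ shows that $\bar C\le T^b$ forces $\bar Q\ge(\Lambda(1-b)^2-o(1))\log^2T$.

For the upper bound, use Theorem 3.1 with $\lambda=T^{-b}\log^{5/2}T$. Then $N\le\log^{5/3}T$, so $W=o(U)$ and $\bar R\sim\Lambda(1-b)^2\log^2T$. This bounds $\bar Q$, and it also gives $\bar C\le\bar R/\lambda=o(T^b)$. ∎
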